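# A DIRECT PROOF OF THE EXCHANGEABLE APPROXIMATION THEOREM FOR LIKELIHOOD ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\psi$ and $\phi$ be measurable $[0,1]$ valued functions of $n$ variables, with $\phi\ge c>0$. Shyamalkumar (1996) proved that the supremum of $\int\psi\,dP/\int\phi\,dP$ over i.i.d. laws $P$ is approximated from above by a supremum over $N\ge n$ real variables. The error is at most $2\beta/c^2$, where $\beta$ is the chance of a repetition in $n$ uniform draws with replacement from $N$ objects. We prove this by one integration and one identity between fractions, without quoting any de Finetti theorem. The proof works on any measurable space and gives the smaller error $\beta/c^2$. Under the same assumptions, the identity also yields the best possible error bounds for the supremum and the infimum.

KEY WORDS: Bayesian robustness, Finite exchangeability, Empirical measure.

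## 1 Introduction

When a sampling model is known only up to a mixing distribution $M$, a posterior expectation based on $n$ observations is a ratio of two integrals against the product measure $M^n$. A sensitivity analysis asks for the range of this ratio. The integrals are not linear in $M$, so it is not enough to examine point masses.

Shyamalkumar (1996) proposed symmetrizing both integrands over $N\ge n$ variables and optimizing their quotient pointwise. His main result, Theorem 3.2 of that report, bounds the resulting error when the integrands take values in $[0,1]$ and the one in the denominator is bounded away from zero. The proof uses a lemma on ratios of integrals under mixtures, the representation of exchangeable laws as mixtures of urn laws, and the finite de Finetti theorem of Diaconis & Freedman (1980). The ratio is linearized so that a total variation bound can be applied, and is afterwards reassembled.

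The closest later work known to us is Levin & Chandrasekaran (2025, Section 1.1). They treat the same relaxation for polynomial objectives with no denominator, and also obtain its rate from Diaconis & Freedman. The finite de Finetti theorem itself is now available as a domination inequality between measures; see Gavalakis, Johnson & Kontoyiannis (2024), and Ye, Bergh & Datta (2026, Section 2.1.2) for the history. Putting that form into the original proof replaces one ingredient and leaves the reductions through mixtures in place. We know of no other published proof of the theorem for ratios.

In this paper we compare the two ratios one point at a time. An integral against a power of the empirical measure of $x$ is a finite sum over tuples of indices. If the tuples with a repeated index are deleted from numerator and denominator, what remains is exactly the symmetrized quotient at $x$. The error is therefore a difference of two fractions, and we subtract them. Exchangeable laws, mixtures, variation distance and linearization are not needed, and the constant improves by a factor of two.

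The separation of repeated from distinct indices is an old idea. It is the usual comparison of $U$-statistics with von Mises statistics (Hoeffding, 1948), and it is the observation of Freedman (1977). Together with the empirical measure, it underlies the theorem of Diaconis & Freedman. Our contribution is to apply it to the quotient itself, which removes the rest of the argument and exposes the exact constants.

## 2 Notations

Let $\mathcal X$ be a nonempty measurable space; Shyamalkumar's statement is the case $\mathcal X=\mathbb R$. The letter $M$ ranges over all probabilities on $\mathcal X$, so $M^n$ ranges over the class $\mathcal I_n$ of i.i.d. laws on $\mathcal X^n$.

Fix integers $N\ge n\ge1$. Let $D\subseteq\{1,\dots,N\}^n$ be the set of tuples with distinct entries. The proportion of tuples outside $D$ is

$$\beta=\beta(N,n)=1-\frac{N!}{(N-n)!\,N^n}.$$

Two given positions agree in a proportion $1/N$ of all tuples, so $\beta\le n(n-1)/(2N)$.

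For $x\in\mathcal X^N$ and $\mathbf i\in\{1,\dots,N\}^n$, write $x_{\mathbf i}=(x_{i_1},\dots,x_{i_n})$. The symmetrization of a function $f$ on $\mathcal X^n$ over the permutation group $S_N$ is

$$\tilde f_N(x)=\sum_{\sigma\in S_N}f(x_{\sigma(1)},\dots,x_{\sigma(n)})=(N-n)!\sum_{\mathbf i\in D}f(x_{\mathbf i}).\tag{1}$$

The second equality holds because each member of $D$ extends to a permutation in $(N-n)!$ ways. The two ratios to be compared are

$$r(x)=\frac{\tilde\psi_N(x)}{\tilde\phi_N(x)},\qquad R(M)=\frac{\int\psi\,dM^n}{\int\phi\,dM^n}.$$

## 3 Main Result

No preliminary results are required. The following is Theorem 3.2 of Shyamalkumar (1996), with the factor $2$ removed.

**Theorem 3.1** *Let $\psi,\phi:\mathcal X^n\to[0,1]$ be measurable, with $\phi\ge c>0$. For every $N\ge n$,*

$$0\le\sup_{x\in\mathcal X^N}\frac{\tilde\psi_N(x)}{\tilde\phi_N(x)}-\sup_{P\in\mathcal I_n}\frac{\int\psi\,dP}{\int\phi\,dP}\le\frac{\beta(N,n)}{c^2}.$$

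PROOF. We have $0\le r\le1/c$. Put $t=\sup_x r(x)$. Integrating $\tilde\psi_N\le t\,\tilde\phi_N$ against $M^N$ gives $N!\int\psi\,dM^n\le t\,N!\int\phi\,dM^n$. Thus $R(M)\le t$ for every $M$, which is the left inequality.

Now fix $x$, and let $M_x=N^{-1}\sum_{j=1}^N\delta_{x_j}$. Write

$$\int\psi\,dM_x^n=N^{-n}\sum_{\mathbf i}\psi(x_{\mathbf i})=a+a',\qquad \int\phi\,dM_x^n=N^{-n}\sum_{\mathbf i}\phi(x_{\mathbf i})=b+b',$$

where $a,b$ collect the terms with $\mathbf i\in D$ and $a',b'$ collect the others. By (1), $a=r(x)\,b$. The bounds $\psi\ge0$ and $c\le\phi\le1$ give $a'\ge0$, $0\le b'\le\beta$ and $b+b'\ge c$. Therefore

$$r(x)-R(M_x)=\frac{r(x)\,b'-a'}{b+b'}\le\frac{(1/c)\,\beta}{c}.\tag{2}$$

So $r(x)\le\sup_M R(M)+\beta/c^2$ for every $x$, which is the right inequality. □

This completes the proof of the main theorem. The identity in (2) also settles the question of the best constants. Our extremal example uses the urn with $N$ distinct balls, which Diaconis & Freedman (1980) used to show that their own bound is sharp.

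**Corollary 3.1** *Under the assumptions of Theorem 3.1,*

$$0\le\sup_x r(x)-\sup_M R(M)\le\frac{\beta}{c\,[c(1-\beta)+\beta]},\qquad 0\le\inf_M R(M)-\inf_x r(x)\le\frac\beta c .$$

*When $\mathcal X=\mathbb R$, each upper bound is attained by some pair $\psi,\phi$, for every $N\ge n$ and every $c\in(0,1]$.*

PROOF. Since $b\ge c(1-\beta)$ and $0\le b'\le\beta$,

$$\frac{b'}{b+b'}\le\frac{\beta}{c(1-\beta)+\beta}.\tag{3}$$

Using (3) in the identity (2), with $r(x)\le1/c$ and $a'\ge0$, gives the first upper bound. The same identity gives $R(M_x)-r(x)\le a'/(b+b')\le\beta/c$, and hence the second. The first lower bound is in Theorem 3.1, and the second follows on integrating $\tilde\psi_N\ge(\inf r)\,\tilde\phi_N$ against $M^N$.

For attainment we use Maclaurin's inequality (Hardy, Littlewood & Pólya, 1952, Theorem 52). It states that the $n$-th elementary symmetric polynomial of $p_1,\dots,p_N\ge0$ satisfies $e_n(p)\le\binom Nn\big(N^{-1}\sum_jp_j\big)^n$. Regard $D$ as a subset of $\mathbb R^n$ and put $p_j=M(\{j\})$. Then

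$$d:=M^n(D)=n!\,e_n(p)\le1-\beta,$$

with equality when $M$ is uniform on $\{1,\dots,N\}$.

First take $\psi=1_D$ and $\phi=1-(1-c)1_D$. Then $\sup r=r(1,\dots,N)=1/c$. Also $R(M)=d/[1-(1-c)d]$ increases with $d$, so $\sup R=(1-\beta)/[c(1-\beta)+\beta]$. The difference equals the first upper bound.

Next take $\psi=1-1_D$ and $\phi\equiv c$. Then $\inf r=r(1,\dots,N)=0$, while $R(M)=(1-d)/c$ has infimum $\beta/c$. □

## 4 Application to Bayesian Robustness

We take the setting of Shyamalkumar (1996, Section 4). Given $\theta$, the observations $y_1,\dots,y_n$ are i.i.d. with density $\int q^\theta_\alpha(\cdot)\,M(d\alpha)$. Here the densities $q^\theta_\alpha(y)$ are jointly measurable, $\theta$ has a $\sigma$-finite prior $\pi$, and $M$ is an unspecified probability on $\mathcal X$. For a measurable function $g$ of $\theta$ with $0\le g\le1$, such as the indicator of a credible set, put

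$$G_g(\alpha_1,\dots,\alpha_n)=\int g(\theta)\prod_{k=1}^n q^\theta_{\alpha_k}(y_k)\,\pi(d\theta).$$

Assume that $0<m\le G_1\le K<\infty$ on $\mathcal X^n$, and set $\psi=G_g/K$, $\phi=G_1/K$ and $c=m/K$. By Tonelli's theorem, $R(M)$ is the posterior expectation of $g$ under the model $M$.

In this case $\psi\le\phi$, so both $r(x)b'$ and $a'$ lie in $[0,b']$. Hence (2) and (3) give

$$|r(x)-R(M_x)|\le\varepsilon_N:=\frac{\beta K}{(1-\beta)m+\beta K}\le\frac{n(n-1)K}{2Nm}.$$

The interval $[\inf r,\sup r]$ therefore contains every attainable posterior expectation, and each endpoint is within $\varepsilon_N$ of the corresponding true extremum. Moreover, any point $x$ found in the optimization supplies an explicit model $M_x$, with at most $N$ components, whose posterior expectation is within $\varepsilon_N$ of $r(x)$.

**Example 1:** Let $f$ be the standard normal density and $q^\theta_\alpha(y)=\alpha^{-1}f((y-\theta)/\alpha)$, with $\alpha\in[s_0,s_1]\subset(0,\infty)$. Then

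$$s_1^{-1}f((y-\theta)/s_0)\le q^\theta_\alpha(y)\le f(0)/s_0 .$$

For any proper prior, the assumption therefore holds with $K=(f(0)/s_0)^n$ and $m=s_1^{-n}\int\prod_k f((y_k-\theta)/s_0)\,\pi(d\theta)>0$. □

The bounds on $G_1$ can fail when the scale is unrestricted. Like the original theorem, our results give no error estimate in that case.
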